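# VALIDATION-TUNED LEARNING-RATE SCHEDULES HAVE FEW PLATEAUS: LEAST SQUARES WITH STABLE STEPS AND NOISY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what happens when all $K$ learning rates of full-batch gradient descent on a $p$-dimensional, $L$-smooth convex quadratic are tuned by squared loss on $n$ validation labels. Suppose that the steps are at most $2/L$, the labels carry independent noise with bounded density, and the signal-to-noise ratio is bounded. We prove that, with probability $1-\delta$, every strict local minimizer and at least one global minimizer use only $O(\log n+\sqrt{\log(K/\delta)})$ distinct rates. No penalty is needed, and the spectrum and regression function are arbitrary. The expected number of strict local minimizers, up to reordering, is polynomial in $n$ and $K$. With high probability the loss can be minimized to $s$ bits in time polynomial in $s$ and the problem size. For Gaussian noise and steps in $[0,b/L]$ with fixed $b\le2$, the minimax fixed-design risk of retuning toward an attainable target has order $\min(K,p,\log n)/n$. For every fixed $b>2$, both this risk and the worst-case number of rates have $n$ in place of $\log n$. The proofs rest on a sign constraint created by repeated steps.

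## 1 INTRODUCTION

When a model is adapted to a new task with $K$ gradient updates, its schedule can be kept or tuned again. The paper *When Does Learning-Rate Retuning Help?* (Anonymous, 2027) studies retuning for linear filters. It finds that distinct steps allow $\min(K,p)$ independent corrections. It also finds that equal steps form a singularity, where splitting the steps gives a further correction with only one sign. That analysis is local, fixes $K$ and $p$, and gives the tuner the population risk. It leaves estimation from data and growing budgets open.

An actual tuner has $n$ noisy labels, and counting parameters suggests three difficulties. The result could have $K$ unrelated rates, the loss could have exponentially many local minima, and estimation could cost $\min(K,p)/n$. We therefore ask:

*What does retuning the whole schedule on finite data return, and what does it cost?*

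We show that for steps at most $2/L$, label noise causes the tuned rates to merge exactly into a few plateaus. The singular schedules are thus the typical outcome of retuning. The reason is the one-sided correction itself. It forces a tuned schedule to be at least as sensitive to the labels as its Jacobian predicts. With many plateaus that sensitivity is so large that it can hold only on a very small set of labels.

**Our Contributions.** The following statements concern quadratic training and validation losses at bounded signal-to-noise ratio.

1. **The shape of tuned schedules.** For steps at most $2/L$ and independent noise with bounded density, all strict local minimizers and some global minimizer have $O(\log n+\sqrt{\log K})$ plateaus with high probability. Under an identifiability condition, all local minimizers do (Theorem 4.1).
2. **The cost of search.** Under the same step and noise conditions, there are polynomially many strict local minimizers in expectation, up to reordering. High-precision global optimization takes polynomial time with high probability (Theorem 4.2).
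3. **The cost of estimation.** For Gaussian noise and fixed design, retuning costs as much as fitting $\min(K,p,\log n)$ parameters (Theorem 4.3). On step boxes $[0,b/L]$ this order is optimal, and the logarithmic bounds fail for every $b>2$ (Theorem 4.4).

## 2 RELATED WORK

**Optimizing schedules.** Anonymous (2027) gives global solvers for $K\le3$. Its splitting of equal steps is the starting point of our Lemma 4.1. Sambharya & Stellato (2024) take the exact training solution as the target. They solve the problem for up to three steps and show that, given enough eigenvalues, unconstrained local minimizers have pairwise distinct steps. Our result shows the opposite behavior for long stable schedules and noisy targets. Li et al. (2026) and Bordelon & Mori (2026) study stochastic gradients, where the order of the steps matters.

**Solutions with few distinct values.** Hoeffding (1956) and Riener (2012) find extremizers with few distinct coordinates for symmetric objectives that are multi-affine or of low degree. Our loss is neither. The closest structural result is due to Diakonikolas et al. (2016). Every sum of independent Bernoulli variables is $\epsilon$-close to one with $O(\log(1/\epsilon))$ distinct parameters, and such a sum can be fitted in time $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. The connection is that $\prod_k(1-\alpha_k\lambda)=\mathbb E(1-2\lambda)^Z$ when $Z$ is a sum of independent Bernoulli$(\alpha_k/2)$ variables. Their theorem supplies a sparse approximation, whereas ours constrains exact minimizers, including local ones. Polyanskiy & Wu (2020) prove an analogous logarithmic bound for the convex problem of nonparametric maximum likelihood. Kohn et al. (2022) study repeated roots at critical points of linear convolutional networks.

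**The cost of tuning.** Ordered families of smoothers can be tuned at little statistical cost (Kneip, 1994; Bellec & Yang, 2020), but schedules are not ordered. Sharma (2026) proves hardness of several tuning problems and gives polynomial bounds for one-parameter families under smoothed analysis (Spielman & Teng, 2004). Theorem 4.2 is a smoothed bound with $K$ parameters. Our first counting argument uses the normal coordinates of Weyl (1939), and our solver uses a standard deformation (Hanzon & Jibetean, 2003; Basu et al., 2006).

## 3 PRELIMINARIES

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|q\|_\infty=\max_{[0,1]}|q|$. Logarithms are natural. Constants $C$ may change from line to line and are absolute unless stated otherwise.

**Problem Setup.** Rescale so that $L=1$. Let $0\preceq S\preceq I$ be the training curvature, $z\in\mathbb R^p$ a training solution, and $x_0$ the initial model. For a schedule $\alpha\in[a,b]^K$ with $0\le a<b$, the updates $x_k=x_{k-1}+\alpha_kS(z-x_{k-1})$ give
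$$x_K(\alpha)=z-R_\alpha(S)v,\qquad R_\alpha(\lambda)=\prod_{k=1}^K(1-\alpha_k\lambda),\qquad v=z-x_0. \tag{1}$$
The validation set has design $X\in\mathbb R^{n\times p}$ and labels $y=f+\sigma\xi$. Retuning minimizes
$$\widehat L(\alpha)=\|Xx_K(\alpha)-y\|^2 \tag{2}$$
over the box. All minimizers are taken relative to the box. Reordering the steps does not change (1), so we count schedules up to reordering.

**Definition 1** (Plateaus). The plateaus of $\alpha$ are its distinct values $\theta_1,\dots,\theta_d$ in the open interval $(a,b)$. Their lengths $m_1,\dots,m_d$ are their multiplicities. We write
$$d(\alpha)=d,\qquad \Pi(\alpha)=\prod_{j=1}^d2m_j .$$

A schedule has at most $d(\alpha)+2$ distinct rates. A small perturbation can only split plateaus or create new ones, so $d$ and $\Pi$ are lower semicontinuous.

**Standing statistical conditions.** The objects $S,z,x_0,X,f$ are fixed or conditioned on. The mean $f\in\mathbb R^n$ need not follow a linear model. The $\xi_i$ are independent with densities at most $1$, as standard Gaussians are. The number $N\ge2$ satisfies
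$$\|X\|^2\|v\|^2\le N\sigma^2. \tag{3}$$
By bounded signal-to-noise ratio we mean $N=O(n)$. This holds when $\|X^\top X/n\|$ and $\|v\|/\sigma$ are bounded.

## 4 MAIN RESULTS

We first bound the number of plateaus, then turn to search, estimation, and lower bounds.

### 4.1 The Number of Plateaus

**Theorem 4.1** (Few plateaus). *Let $b\le2$. Set $\kappa=1$ if $b\le1$, and $\kappa=2$ otherwise. For each $\eta>0$ there is a constant $C_\eta$ with the following property. For $\delta\in(0,1)$, put*
$$D=(\kappa+\eta)\log N+C_\eta\sqrt{\log(2K/\delta)}.$$
*With probability at least $1-\delta$, every strict local minimizer of $\widehat L$ and at least one global minimizer satisfy $d(\alpha)\le\min(p,n,D)$.*

*On the same event, every local minimizer satisfies this bound if either of the following holds:*

*(a) The vectors $XSv,\dots,XS^Kv$ are linearly independent.*

*(b) $b<1$, $X$ has full column rank, and $v$ has nonzero components in more than $D$ eigenspaces of $S$ with positive eigenvalue.*

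**Discussion of Theorem 4.1.** Some condition is needed to cover all minimizers. When $p=1$, a continuum of schedules can produce the same model.

The theorem also applies to the population problem of Anonymous (2027). Its excess risk is $\|W^{1/2}(I-R_\alpha(S)-F^\star)\Sigma^{1/2}\|_F^2$, which has the form (2) after stacking columns. Fix $S,W,\Sigma$, and perturb the oracle filter $F^\star$ by $r$ times a matrix that is standard Gaussian in this norm. Then (3) holds with $N=\max(2,\|W\|\operatorname{tr}\Sigma/r^2)$. With high probability an optimal retuned schedule has $O(\log N+\sqrt{\log K})$ plateaus, even if the nominal schedule had $K$.

### 4.2 Local Minima and Global Search

**Theorem 4.2** (Polynomial landscape). *Let $b\le2$. There is an absolute constant $C$ such that*
$$\mathbb E\sum_{\alpha\text{ strict local minimizer}}\Pi(\alpha)\le(nNK)^C,\qquad \mathbb E\min_{\alpha\text{ global minimizer}}\Pi(\alpha)\le(nNK)^C. \tag{4}$$
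*Suppose also that $S,z,x_0,X,a,b,N$ are given rationals and that $y$ can be read to any precision. A deterministic algorithm runs in time polynomial in the input length, $N$, $K$, $1/\delta$, and $s$. With probability at least $1-\delta$ over the noise, it returns a schedule with $\widehat L\le\min\widehat L+2^{-s}$.*

**Discussion of Theorem 4.2.** Since $\Pi\ge1$, the first bound controls the number of strict local minimizers. The bound on the product of the lengths is essential. Logarithmically many plateaus alone would leave $K^{O(\log N)}$ choices of lengths, whereas (4) leaves polynomially many.

### 4.3 When Retuning from Data Helps

Let $\mathcal R(\alpha)=\|Xx_K(\alpha)-f\|^2/n$ be the excess risk for fresh labels at the validation inputs. Let $\mathcal R^\star$ be its minimum over the box.

**Theorem 4.3** (Cost of estimation). *Let $b\le2$ and let $\xi$ be standard Gaussian. Every measurable global minimizer $\widehat\alpha$ of $\widehat L$ satisfies*
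$$\sqrt{\mathbb E\,\mathcal R(\widehat\alpha)}\le\sqrt{\mathcal R^\star}+C\sigma\sqrt{\frac{\min\{K,p,n,\log(nN)\}}{n}}. \tag{5}$$
*For $b>2$, the bound holds with $\log(nN)$ removed from the minimum.*

**Discussion of Theorem 4.3.** Retuning from data improves on a preserved filter or a reused schedule whenever that reference has root risk above the right side of (5). At bounded signal-to-noise ratio, the required margin is $O(\sigma\sqrt{\log n/n})$ for every budget and dimension.

### 4.4 Sharpness and the Stability Threshold

**Theorem 4.4** (Lower bounds). *Fix the box $[0,b]$, standard Gaussian noise, and $N=n\ge2$. Put*
$$D_b=\begin{cases}\min(K,p,\log n),&b\le2,\\ \min(K,p,n),&b>2.\end{cases}$$
*There is $c_b>0$ such that, for all $K,p,n$:*

*(a) On some instance, with probability at least $0.9$, every global minimizer has at least $c_bD_b$ distinct rates.*

*(b) For some $S,z,x_0,X$, every rule that selects a schedule from $y$ has $\mathbb E\,\mathcal R\ge c_b\sigma^2D_b/n$ at some $f$ with $\mathcal R^\star=0$.*

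**Discussion of Theorem 4.4.** Part (b) matches Theorem 4.3 on both sides of $b=2$. For $b\le2$ and fixed $\delta$, part (a) matches Theorem 4.1 up to constants whenever $K\le n^{\log n}$.

### 4.5 Proof Strategy

For a polynomial $q$, set $Tq=Xq(S)v/\sigma$, and let $Y=(Xz-y)/\sigma$. Retuning minimizes $\frac12\|TR_\alpha-Y\|^2$. The counting arguments use only that $T$ is linear, that
$$\|Tq\|\le\sqrt N\,\|q\|_\infty, \tag{6}$$
and that $Y$ has independent coordinates with densities at most $1$.

Fix the plateau lengths and the steps equal to $a$ or $b$, and regard $R=R_\alpha$ as a function of $\theta$. Let $J$ be the Jacobian of $\theta\mapsto TR$, with columns $J_j$, and let $G=J^\top J$. Let $H$ be the Hessian of $\frac12\|TR-Y\|^2$ in $\theta$.

**Curvature at a minimizer.** In general nonlinear least squares, $H$ can be much larger than $G$. For schedules, the possibility of splitting a plateau prevents this.

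**Lemma 4.1** (One-sided curvature). *At every local minimizer over the box, $0\preceq H\preceq G$.*

**Nearly dependent plateaus.** Divide the plateaus into two *groups*, those with $\theta_j\le1$ and those with $\theta_j>1$. Put $\gamma_j=\min(\theta_j,2-\theta_j)$.

**Lemma 4.2** (Near dependence). *Let $b\le2$, and number the plateaus of one group so that $\gamma_1<\dots<\gamma_g$. Then*
$$\operatorname{dist}\big(J_j,\operatorname{span}(J_1,\dots,J_{j-1})\big)\le\sqrt N\,m_j\binom{m_j+g-2}{j-1}^{-1}, \tag{7}$$
*and, for $j\le k<g$,*
$$\operatorname{dist}\big(J_j,\operatorname{span}(J_{k+1},\dots,J_g)\big)\le\sqrt{2N}\,m_j\prod_{i>k}(2m_i)^{-1/2}. \tag{8}$$

Appendix A proves both lemmas. Lemma 4.1 bounds the expected number of minimizers by a volume, which (7) shows to be at most $K^{O(1)}N^{d/2}e^{-\Omega(d^2)}$ for large $d$ (Appendix B). Combining Lemma 4.1 with (8) and a degree bound gives Theorem 4.2 (Appendix C). Appendix D proves the remaining two theorems.

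## 5 DISCUSSION AND CONCLUSION

For least squares with stable steps, noisy labels, and bounded signal-to-noise ratio, a freely tuned schedule behaves like a model with logarithmically many parameters. The same singularity that the Jacobian misses in a local analysis produces this global structure.

The results require full-batch gradients and quadratic losses, and they say nothing about the order of the plateaus. The exponent in Theorem 4.2 is large, so the algorithm establishes tractability without being practical. We do not know the best leading constant in Theorem 4.1, or whether its $\sqrt{\log K}$ term is needed.

## A GEOMETRY OF PLATEAUS

Define the polynomials $A_j=-\lambda R/(1-\theta_j\lambda)$, so that $J_j=m_jTA_j$. They are linearly independent because the poles $1/\theta_j$ are distinct.

### A.1 Proof of Lemma 4.1

Local minimality gives $H\succeq0$. With $\ell(q)=\langle TR-Y,Tq\rangle$, we have
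$$H_{ij}=G_{ij}+\ell(\partial_i\partial_jR),$$
and stationarity gives $\ell(A_j)=0$ for all $j$. For $i\ne j$,
$$\partial_i\partial_jR=\frac{m_im_j\lambda^2R}{(1-\theta_i\lambda)(1-\theta_j\lambda)}=-m_im_j\frac{A_i-A_j}{\theta_i-\theta_j}.$$
Hence $H-G$ is diagonal.

If $m_j=1$, then $\partial_j^2R=0$. Otherwise $\partial_j^2R=m_j(m_j-1)B_j$, where $B_j=\lambda^2R/(1-\theta_j\lambda)^2$. Replacing two copies of $\theta_j$ by $\theta_j\pm t$ is feasible for small $t$, and it changes $R$ to exactly $R-t^2B_j$. The loss changes by $-t^2\ell(B_j)+O(t^4)$. Thus $\ell(B_j)\le0$, and $H\preceq G$. ∎

### A.2 Proof of Lemma 4.2

Let $I$ be a set of indices in the group, with $j\notin I$. Partial fractions give
$$A_j\prod_{i\in I}\frac{(\theta_j-\theta_i)\lambda}{1-\theta_i\lambda}\in A_j+\operatorname{span}\{A_i:i\in I\}.$$
The coefficient of $A_j$ is $1$ because each factor of the product equals $1$ at $\lambda=1/\theta_j$.

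For $\lambda\in[0,1]$, put $t_i=\gamma_i\lambda$, so $0\le t_1\le\dots\le t_g\le1$. Every step satisfies $|1-\alpha_k\lambda|\le1$. Moreover $|1-\theta_i\lambda|\le1-t_i$ and $|\theta_j-\theta_i|\lambda=|t_j-t_i|$. The displayed polynomial is therefore bounded in absolute value by
$$\prod_{i\in I}|t_j-t_i|\prod_{i\in I\cup\{j\}}(1-t_i)^{m_i-1}\prod_{i\notin I\cup\{j\}}(1-t_i). \tag{A.1}$$
By (6), the distance from $J_j$ to $\operatorname{span}\{J_i:i\in I\}$ is at most $\sqrt Nm_j$ times the maximum of (A.1). We use the inequality $t^r(1-t)^{r'}\le\binom{r+r'}{r}^{-1}$.

For $I=\{1,\dots,j-1\}$, (A.1) is at most $t_j^{j-1}(1-t_j)^{m_j-1+g-j}$. This proves (7).

Now let $j\le k$. For $I=\{k+1,\dots,g\}$, (A.1) is at most
$$\prod_{i>k}t_i(1-t_i)^{m_i-1}\le\prod_{i>k}m_i^{-1}.$$
Alternatively, let $I$ consist of the indices $k+1,k+3,\dots$ that are smaller than $g$. Since $t_i(1-t_{i+1})\le1/4$, (A.1) is then at most $4^{-\lfloor(g-k)/2\rfloor}\le2\cdot2^{-(g-k)}$. The geometric mean of these two bounds gives (8). ∎

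## B PROOF OF THEOREM 4.1

A *cell* specifies the number of steps equal to $a$, the lengths $m_1,\dots,m_d$ in increasing order of $\theta_j$, and the size of the lower group. Within a cell, each $\theta_j$ ranges in an interval of length at most $1$ when $b\le2$. Each sequence of lengths belongs to at most $2K(d+1)$ cells. Call a schedule *regular* if $J$ has rank $d$. The sets considered below are semialgebraic, hence measurable.

### B.1 Counting by volume

Near a regular $\theta$, choose a smooth orthonormal basis $E(\theta)$ of $\ker J^\top$. The point $\theta$ is stationary for $Y$ exactly when
$$Y=\Psi(\theta,w):=TR+E(\theta)w$$
for some $w\in\mathbb R^{n-d}$, which is then unique.

Differentiating $J^\top Ew=0$ gives $J^\top\partial_\theta\Psi=H$. Express $D\Psi$ in the orthonormal basis formed by the columns of $JG^{-1/2}$ and $E$. It is block triangular with diagonal blocks $G^{-1/2}H$ and $I$. Hence
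$$|\det D\Psi|=|\det H|/\sqrt{\det G}. \tag{B.1}$$
At a local minimizer this is at most $\sqrt{\det G}$, by Lemma 4.1.

Let $\rho$ be the density of $Y$. By the area formula, the expected number of regular local minimizers in the cell is at most
$$\int\sqrt{\det G}\int\rho(TR+Ew)\,dw\,d\theta .$$
The inner integral is a value of a $d$-dimensional marginal density. Livshyts et al. (2016) prove that if a random vector has independent coordinates with densities at most $1$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $2^{d/2}$ almost everywhere. After convolving $\rho$ with an isotropic Gaussian, this bound holds everywhere. Letting the Gaussian's variance tend to zero and applying Fatou's lemma gives
$$\mathbb E\,\#\{\text{regular local minimizers in the cell}\}\le2^{d/2}\int\sqrt{\det G}\,d\theta. \tag{B.2}$$

### B.2 Summing over cells

The number $\sqrt{\det G}$ is the product of the distances from each column of $J$ to the span of the preceding columns. By (7),
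$$\sqrt{\det G}\le N^{d/2}\prod_{\text{groups}}\ \prod_{j=1}^gm_j\binom{m_j+g-2}{j-1}^{-1}.$$
To sum over the lengths, write
$$\binom{m+g-2}{j-1}=\binom{g-1}{j-1}\prod_{i=1}^{j-1}\frac{m-1+g-i}{g-i}.$$
Each factor in the last product is at least $\max(1,m/g)$. Therefore
$$\sum_{m=1}^Km\binom{m+g-2}{j-1}^{-1}\le\binom{g-1}{j-1}^{-1}\times\begin{cases}K^2,&j\le3,\\2g^3,&j\ge4.\end{cases}$$

Let $\mathsf h$ be the binary entropy. We have $\binom ri\ge e^{r\mathsf h(i/r)}/(r+1)$. Since $\mathsf h$ is unimodal with integral $1/2$, we also have $\sum_{i=0}^r\mathsf h(i/r)\ge r/2-\log2$. Taking $r=g-1$ shows that one group contributes at most
$$K^6\exp\{-g^2/2+Cg\log(g+1)\}.$$
If $b\le1$, there is a single group of size $d$. Otherwise the squares of the two group sizes sum to at least $d^2/2$. By (B.2), the expected number of regular local minimizers with $d\ge1$ plateaus is at most
$$K^{13}\exp\Big\{\frac d2\log N-\frac{d^2}{2\kappa}+Cd\log(d+1)\Big\}. \tag{B.3}$$

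For $d>D$ we have $\log N<d/(\kappa+\eta)$. If $C_\eta$ is large, (B.3) is then at most $K^{13}e^{-c_\eta d^2}$ for some $c_\eta>0$. After enlarging $C_\eta$, its sum over $d>D$ is at most $\delta/2$.

### B.3 Removing regularity

For $0<\tau\le1$, append $K$ coordinates:
$$T_\tau q=\big(Tq,\ \tau K^{-1/2}(q(i/K))_{i=1}^K\big),\qquad \widetilde Y=(Y,Y'),$$
where $Y'$ is an independent standard Gaussian vector. The map $T_\tau$ satisfies (6) with $N+\tau^2$. It is injective on polynomials of degree at most $K$ that vanish at zero, so every schedule is regular for $T_\tau$.

As $\tau\to0$, the new loss converges uniformly to the old loss plus a constant. Each strict local minimizer of the old loss is therefore a limit of local minimizers of the new loss. Each limit point of new global minimizers is an old global minimizer.

Suppose that a strict local minimizer has more than $\min(p,n,D)$ plateaus, or that all global minimizers do. By lower semicontinuity of $d$, the new loss has such a local minimizer for all small $\tau$. Fatou's lemma bounds the probability of this event by the lower limit of the corresponding expected counts.

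If $d>\min(p,n)$, the original $J$ is rank deficient, so the right side of (B.2) tends to zero. The terms with $d>D$ contribute at most $\delta/2$ in the limit. This proves the first assertion with probability $1-\delta/2$.

### B.4 All local minimizers

Exclude also the event that the original loss has a regular local minimizer with $d>D$. It has probability at most $\delta/2$. Regular schedules always have $d\le\min(p,n)$. Under (a), every schedule is regular, so the proof is complete.

Under (b), let $p'>D$ be the number of positive eigenvalues whose eigenspaces carry a nonzero component of $v$. Since $b<1$, $R$ is positive on $[0,1]$. A nonzero combination of $k$ of the $A_j$ thus has at most $k-1$ zeros in $(0,1]$. It follows that $\operatorname{rank}J=\min(d,p')$.

At a nonregular local minimizer, the columns of $J$ therefore span the $p'$-dimensional space $V=\{Tq:q(0)=0\}$. Its output $TR$ is the projection of $Y$ onto $T1+V$, and every global minimizer has this same output. The projection has a density, while outputs of schedules with fewer than $p'$ plateaus form a null set in $T1+V$. Up to a null event, every global minimizer then has at least $p'>D$ plateaus. This was excluded in B.3. ∎

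## C PROOF OF THEOREM 4.2

We use twice that, summing over all finite sequences of lengths,
$$\sum\Pi^{-2}=\sum_{d\ge0}(\pi^2/24)^d<2. \tag{C.1}$$

### C.1 A degree bound

Fix a cell and $0\le k\le d$. Freeze $k$ of the $\theta_j$, and treat $k$ coordinates $w$ of $Y$ as unknowns in their place. We claim that the $d$ stationarity equations have at most $\Pi^3$ nonsingular solutions in the cell.

Let $d_r$ be the number of unfrozen plateaus of length $r$, and let $q_r=\prod(1-\theta_j\lambda)$ over those plateaus. Call the $d_r$ nonconstant coefficients of $q_r$ *block $r$*. These coefficients are smooth coordinates for the unfrozen plateaus, since the $\theta_j$ are distinct and ordered.

Put $\omega=\prod_{j=1}^d(1-\theta_j\lambda)$. The polynomials $\lambda^iR/\omega$, $1\le i\le d$, are another basis of $\operatorname{span}\{A_j\}$. An invertible recombination therefore turns the equations into
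$$\langle TR-Y,\ T(\lambda^iR/\omega)\rangle=0,\qquad1\le i\le d.$$
Each has degree at most $2r$ in block $r$ and at most $1$ in $w$.

By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), a system with these degrees has at most as many nonsingular solutions as the coefficient of $\zeta_0^k\prod_r\zeta_r^{d_r}$ in $(\zeta_0+\sum_r2r\zeta_r)^d$. Evaluating at $\zeta_0=1$ and $\zeta_r=1/(2r^3)$ bounds this coefficient by
$$(1+\pi^2/6)^d\prod_j2m_j^3\le\Pi^3.$$

### C.2 Proof of (4)

Work with the regular problem of B.3, in dimension $n'=n+K$. By (B.1) and Sard's theorem, almost surely $H$ is invertible at every stationary point. Set $k=28$. We show that every cell satisfies
$$\mathbb E\,\#\{\text{local minimizers in the cell}\}\le(nNK)^C\,\Pi^{-4}. \tag{C.2}$$
If $\Pi\le(2K)^{2k}$, this follows from the bound $\Pi^3$ of Section C.1 with nothing frozen. Assume now that $\Pi>(2K)^{2k}$.

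**Step 1: find $k$ sensitive plateaus.** One group has $\prod2m_j\ge\Pi^{1/2}$, so it has more than $k$ members. Let $t\in\mathbb R^k$ be its first $k$ plateaus in the order of Lemma 4.2. By (8), each of their columns lies within
$$h:=\sqrt{N+1}\,(2K)^k\,\Pi^{-1/4}$$
of the span of the other $d-k$ columns. The Schur complement formula and Hadamard's inequality give $\det[(G^{-1})_{tt}]\ge h^{-2k}$.

At a local minimizer, the implicit function theorem gives $\partial\theta/\partial Y=H^{-1}J^\top$. Lemma 4.1 gives
$$H^{-1}GH^{-1}\succeq H^{-1}\succeq G^{-1}.$$
Thus $M=\partial t/\partial Y$ has $\det(MM^\top)\ge h^{-2k}$. By Cauchy–Binet, some set $w$ of $k$ coordinates of $Y$ satisfies
$$|\det(\partial t/\partial w)|\ge(h\sqrt{n'})^{-k}. \tag{C.3}$$

**Step 2: change variables.** Fix this set of coordinates and condition on the others. The stationary pairs $(\theta,w)$ with $H$ invertible form a $k$-dimensional manifold, on which $w$ is a local coordinate. Where (C.3) holds, $t$ is also a local coordinate. The points there with a given $t$ are thus nonsingular solutions of the system in Section C.1, and there are at most $\Pi^3$ of them.

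The vector $t$ lies in a unit cube, and $w$ has density at most $1$. Changing variables from $w$ to $t$ bounds the expected number of these points by $(h\sqrt{n'})^k\Pi^3$. There are at most $(n')^k$ coordinate sets. Since $h^k$ contains the factor $\Pi^{-7}$, (C.2) follows.

**Step 3: sum.** Each sequence of lengths belongs to at most $2K(d+1)\le2K\Pi$ cells. By (C.1) and (C.2), the expected sum of $\Pi$ over all local minimizers is at most $(nNK)^C$, uniformly in $\tau$. The limits in B.3, lower semicontinuity of $\Pi$, and Fatou's lemma give both parts of (4).

### C.3 The algorithm

By Markov's inequality, with probability at least $1-\delta$ some global minimizer has $\Pi\le B:=(nNK)^C/\delta$. Rounding $y$ to polynomially many bits changes $\widehat L$ uniformly by at most $2^{-s-2}$. It remains to minimize a loss with rational data over the compact set $\{\Pi\le B\}$, to accuracy $2^{-s-1}$.

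**Step 1: enumerate lengths.** By (C.1), at most $2B^2$ sequences of lengths have $\Pi\le B$. We try each, together with each number of steps equal to $a$. Consider the choice that corresponds to a minimizer with the fewest plateaus. If $d=0$, the schedule is determined.

Otherwise let $c\in\mathbb R^d$ collect the blocks of Section C.1 with nothing frozen. The loss is a polynomial $F(c)$ of degree at most $2r$ in block $r$. Let $\Omega$ be the bounded open set of $c$ that correspond to $d$ distinct real plateaus in $(a,b)$. Points of $\partial\Omega$ are schedules with fewer plateaus and with $\Pi\le B$. Hence $\min_{\partial\Omega}F>\min_{\overline\Omega}F$.

**Step 2: deform.** Put $e_i=4r^3$ when $c_i$ is in block $r$. For large $u$, a minimizer of $uF+\sum_ic_i^{e_i}/e_i$ on $\overline\Omega$ is interior. It therefore satisfies
$$c_i^{e_i-1}=-u\,\partial_iF(c),\qquad1\le i\le d. \tag{C.4}$$
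Along a sequence $u\to\infty$, these points converge to a minimizer $c^\star$ of $F$ on $\overline\Omega$.

Give $c_i$ the weight $1/e_i$. Every monomial of $F$ has weight at most $\sum_r2r/(4r^3)<1$. Replacing the left side of (C.4) by the right side thus strictly lowers weight. The number of monomials of weight at most $d$ is at most
$$\binom{2d}d\prod_ie_i\le\Pi^4\le B^4,$$
as one sees by dividing each exponent by $e_i$ with remainder.

Let $\mathbf m(c)$ list the monomials whose exponents are at most $e_i-2$ for all $i$. It includes $1$. The replacements form a triangular linear system of size at most $B^4$. It expresses each monomial of weight at most $d$ through $\mathbf m(c)$, with coefficients in $\mathbb Q[u]$. For any rational linear form $\phi$, we thereby compute in polynomial time a matrix $M_\phi(u)$ with
$$\phi(c)\,\mathbf m(c)=M_\phi(u)\,\mathbf m(c)$$
at all solutions of (C.4).

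Compute $\det(xI-M_\phi(u))$ by interpolation, and let $\chi_\phi(x)\not\equiv0$ be the coefficient of its highest power of $u$. Dividing by that power and letting $u\to\infty$ gives $\chi_\phi(\phi(c^\star))=0$.

**Step 3: recover the schedule.** Roots of rational polynomials can be approximated in time polynomial in the input length and the number of bits requested (Pan, 2002). Let $V_i$ be the set of real roots of $\chi_{c_i}$, so $c_i^\star\in V_i$. Standard root bounds (Basu et al., 2006, Chapter 10) give an integer $Z\ge2$ of polynomial bit length that bounds the absolute values and the reciprocal gaps in every $V_i$.

Set $\beta=10Z^2$ and $\phi(c)=\sum_i\beta^{1-i}c_i$. Then $|\phi(c^\star)-c_1^\star|\le1/(9Z)$, so $c_1^\star$ is the element of $V_1$ nearest to $\phi(c^\star)$. Subtract it, multiply by $\beta$, and repeat to obtain the other coordinates.

Applying this procedure to every real root of $\chi_\phi$ gives polynomially many candidates, one of which approximates $c^\star$. For each candidate, approximate the roots of the monic polynomials $x^{d_r}q_r(1/x)$ and project them onto $[a,b]$. Roots are Hölder continuous in the coefficients with exponent $1/d$, so polynomially many bits suffice. Return the schedule of least loss. ∎

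## D STATISTICAL COST AND SHARPNESS

Write $Y=Y_0-\xi$, so that $\mathcal R(\alpha)=\sigma^2\|TR_\alpha-Y_0\|^2/n$.

### D.1 Proof of Theorem 4.3

**Step 1: cover the outputs by subspaces.** Let $b\le2$. Put $N'=nN$, $U=\sum_k\alpha_k$, and $u(\lambda)=\min(\lambda,1-\lambda)$. On $[0,1]$ we have $|1-\alpha_k\lambda|\le1-\alpha_ku(\lambda)$. Hence $|R_\alpha|\le1$ there, and $|R_\alpha|\le1/N'$ where $u(\lambda)>\Lambda:=(\log N')/U$.

At both $0$ and $1$, the $j$th Taylor coefficient of $R_\alpha$ is at most $U^j/j!$ in absolute value. The two Taylor polynomials $q_0,q_1$ of degree $\lceil8\log N'\rceil$ therefore have error at most $1/N'$ within distance $\Lambda$ of their centers.

Let $P_t$ be the spectral projector of $S$ onto $\{u(\lambda)\le t\}$. Sort these finitely many nested projectors into bins of width $\|v\|^2/N'^2$ according to $\|P_tv\|^2$, and keep the smallest in each bin. Some kept projector $P\preceq P_\Lambda$ satisfies $\|(P_\Lambda-P)v\|\le\|v\|/N'$. Consequently $R_\alpha(S)v$ is within $3\|v\|/N'$ of
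$$q_0(S)\mathbf 1_{\{S\le1/2\}}Pv+q_1(S)\mathbf 1_{\{S>1/2\}}Pv .$$
Every output $TR_\alpha$ is thus within $3/\sqrt n$ of one of at most $N'^2+1$ fixed subspaces of dimension $O(\log N')$.

**Step 2: compare losses.** Let $\mu^\star$ be a risk-minimizing output and $\widehat\mu$ the fitted output. Let $r_\star$ and $\widehat r$ be their distances from $Y_0$. Adjoin $\mu^\star$ to each subspace, and let $Z$ be the largest norm of a projection of $\xi$ onto one of them. Gaussian concentration and a union bound give $\mathbb EZ^2\le C\log N'$.

The inequality $\|\widehat\mu-Y\|\le\|\mu^\star-Y\|$ gives
$$\widehat r^{\,2}\le r_\star^2+2|\langle\xi,\widehat\mu-\mu^\star\rangle|\le r_\star^2+2Z(\widehat r+r_\star)+6\|\xi\|/\sqrt n .$$
Therefore $\widehat r\le r_\star+2Z+(6\|\xi\|/\sqrt n)^{1/2}$. Taking $L^2$ norms proves the logarithmic bound.

For any $b$, we may instead use the single subspace $\{Tq:q(0)=0,\ \deg q\le K\}$. It contains $\widehat\mu-\mu^\star$ and has dimension at most $\min(K,p,n)$. ∎

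### D.2 Proof of Theorem 4.4

Constants in this proof may depend on $b$. By the *$m$-grid* of an interval we mean the midpoints of its $m$ equal subintervals. We use two facts for fixed compact intervals in $(0,\infty)$. Both follow from $i!(m-i)!\ge(m/2e)^m$.

* Let $Q$ have degree $d$, satisfy $Q(0)=1$, and vanish on a $d$-grid. At the $d+1$ endpoints of the subintervals, $Q$ alternates in sign and $|Q|\ge C^{-d}$.
* If $\deg q\le m$, $q(0)=0$, and $|q|\le\epsilon$ on an $m$-grid, then $|q|\le C^m\epsilon$ on any fixed bounded interval. This is Lagrange's formula applied to $q/\lambda$.

Place the grid of $Q$ in $[1/b,\infty)$. Let $q$ have degree at most $d$, vanish at zero, and take any values of size at most $C^{-2d}/2$ on a $d$-grid. Then $Q+q$ has $d$ roots in $[1/b,\infty)$, so it equals $R_\alpha$ for a $d$-step schedule. Unused steps are set to zero.

Given eigenvalues $\lambda_1,\dots,\lambda_m$ with $m\le\min(p,n)$, take $S$ diagonal. Let $X$ be $\sqrt n\,I_m$ and $v$ be $\sigma m^{-1/2}(1,\dots,1)$, both padded with zeros. Then $N=n$ is admissible, and $Tq=\sqrt{n/m}\,(q(\lambda_i))_i$. If $Y_0=TR^0$ is attainable, Markov's inequality shows that, with probability at least $0.9$, every global minimizer satisfies
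$$\sum_{i=1}^m\big(R_{\widehat\alpha}(\lambda_i)-R^0(\lambda_i)\big)^2\le\frac{4m}n\sum_{i=1}^m\xi_i^2\le\frac{40m^2}n. \tag{D.1}$$

Let $d=\lfloor cD_b\rfloor$ for a small constant $c$. If $d=0$, part (a) is trivial, and part (b) follows from the first construction below with $d=1$, which is valid for every $b$. Assume $d\ge1$.

**Part (b), $b\le2$.** Place the roots of $Q$ in $[1/b,2/b]$, and take the eigenvalues to be the $d$-grid of $[1/8,1/4]$. The attainable outputs contain a $d$-dimensional cube of half-width $\sqrt{n/d}\,C^{-2d}/2$. For small $c$, this is bounded below by a positive constant.

Put a uniform prior on the vertices of a subcube of that constant half-width. Each coordinate has a constant Bayes risk under unit Gaussian noise. Every estimator therefore has squared error $\Omega(d)$ at some vertex, which proves the claim.

**Parts (a) and (b), $b>2$.** Fix $u\in(2/b,1)$. Take both the roots of $Q$ and the eigenvalues to be the $d$-grid of $[u,1]$. On this interval $|1-b\lambda|\ge bu-1>1$. For a large constant integer $M$, the polynomials $(1-b\lambda)^{Md}(Q+q)$ therefore attain every vector in $[-1,1]^d$ at the eigenvalues. They use $(M+1)d\le K$ steps. The cube argument proves (b).

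For (a), take $R^0(\lambda_i)=(-1)^i$. On the event (D.1), at most $40d^2/n\le d/4$ fitted values fail to have the correct strict sign. Hence $R_{\widehat\alpha}$ has at least $d/2-1$ distinct roots, and each gives a distinct rate.

**Part (a), $b\le2$.** Take $R^0=Q$ with roots in $[1/b,2/b]$. Take the eigenvalues to be the $m$-grid of $[1/8,1/4]$, where $m=Md$ for a constant integer $M$. On the event (D.1), $g=R_{\widehat\alpha}-Q$ is at most $\epsilon=7m/\sqrt n$ in absolute value on this grid.

Put $U=\sum_k\widehat\alpha_k$. Since $Q(\lambda_1)\ge2^{-d}$, for small $c$ we have
$$2^{-d-1}\le R_{\widehat\alpha}(\lambda_1)\le e^{-U/8}.$$
Thus $U\le12d$, and $|g(\zeta)|\le2e^{12d|\zeta|}$ for all complex $\zeta$.

Interpolate $g$ at zero and at the $m$ eigenvalues. Bound the interpolant by the second fact above, and the remainder by Hermite's contour formula on $|\zeta|=6/b$. On $[1/b,2/b]$ this gives
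$$|g|\le C^m\epsilon+2^{1-m}e^{72d/b}.$$
Choose $M$ large and then $c$ small, so that each term is less than $C^{-d}/2$. Then $R_{\widehat\alpha}$ has the same $d$ sign changes as $Q$, and $\widehat\alpha$ has at least $d$ distinct rates. ∎
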